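# From Stopping Times to One Potential: A Short Convergence Proof for Double-Clip MGDA

Claude

*Autonomous unpublished manuscript*

## Abstract

Double-Clip MGDA (Yang et al., 2026) reaches an $\epsilon$-Pareto-stationary point of a nonconvex distributionally robust multi-objective problem with $\mathcal O(\epsilon^{-4})$ samples. The gradients, smoothness constants and variances of its dual objectives can all be unbounded, and the existing proof controls them with stopping times. We give a short, self-contained proof that needs no such localization. It uses one potential function, one descent inequality and an induction on the mean of the potential. The proof covers the original algorithm, assumptions and explicit hyperparameters. It also gives a guarantee in expectation and permits smaller batches. The same induction, run along sample paths, lowers the sample complexity at confidence $1-\delta$ to $\mathcal O(\delta^{-1}\epsilon^{-4})$.

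## 1 Introduction

Distributionally robust multi-objective optimization (DR-MOO) trains one model for $m$ tasks whose data distributions may shift separately. Yang et al. (2026) formulate it as

$$
\min_{\theta\in\mathbb R^n}\ \Phi(\theta):=[\phi^1(\theta),\dots,\phi^m(\theta)],\qquad 
\phi^i(\theta):=\sup_{\mathbb Q}\big\{\mathbb E_{\xi\sim\mathbb Q}\,\ell^i(\theta;\xi)-\lambda D_f(\mathbb Q\,|\,\mathbb P^i)\big\},
$$

where $\lambda>0$ and $D_f$ is an $f$-divergence. Their main result, Theorem 5.2, gives an $\mathcal O(\epsilon^{-4})$ sample complexity for a clipped, single-loop multi-gradient descent algorithm (MGDA) applied to the dual problem.

The difficulty is that the errors in each step depend on dual gradients, which have no uniform bound. The original proof therefore stops the process when an objective gap or a sampling error becomes large. It then needs a stopped descent lemma, union bounds over tasks and iterations, an estimate of the last step before exit, and a separate noise estimate on the event that no exit occurs. This raises a question:

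- *Can the convergence of Double-Clip MGDA be proved without first showing that its trajectory stays in a good region?*

It can. The squared dual gradient is at most linear in the objective gap, and no error term grows faster than that square. It is therefore enough to control the *mean* of the gap.

**Our Contributions**

1. We reprove Theorem 5.2 of Yang et al. (2026) without any of the localization steps above. The whole proof is in Appendices B and C and imports no lemma from earlier work. Appendix D.1 checks that the original hyperparameters satisfy our conditions.
2. The proof gives a stronger statement. The bound holds in expectation, the step sizes can be independent of $\delta$, and batches of size $\mathcal O(\delta^{-2}\epsilon^{-2})$ suffice. The preference regularizer need not shrink with $\epsilon$.
3. A short additional argument gives sample complexity $\mathcal O(\delta^{-1}\epsilon^{-4})$. Yang et al. list the strong dependence on $\delta$ as a limitation of their analysis.

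## 2 Related Works

**Distributionally robust optimization.** Jin et al. (2021) showed that the smoothness and noise of the rescaled dual objective are controlled by its gradient. Zhang et al. (2025b) sharpened these bounds by treating the model and dual variables separately. Lemma B.1 is a version of their estimates, which we prove directly.

**Gradient-balancing methods.** Comparing the preference vector with a fixed weight is the regret argument of Zinkevich (2003). It appears in the MGDA analyses of Chen et al. (2023), Xiao et al. (2023), Zhang et al. (2025a) and Yang et al. (2026), and we use it too. Chen (2026) gives a short analysis of stochastic MGDA without bounded gradients. That analysis assumes global smoothness, uniformly bounded variance and exactly computed weights, so it does not apply here. Zhuo et al. (2026) combine double clipping with variance reduction and again use stopping times. We know of no earlier proof of the present theorem other than the original.

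**Analyses with unbounded gradients.** The localization in Yang et al. (2026) follows Li et al. (2023). Our argument is closer to Khaled and Richtárik (2023), who analyze SGD when the second moment of the gradient estimator is affine in the objective gap. Our contribution is to show that this principle handles the curvature, noise and preference errors of Double-Clip MGDA together. The scalar clipping inequality we use goes back at least to Fang et al. (2018) and is also used by Yang et al. Pathwise induction, used in Appendix D.2, is standard for clipped methods (Gorbunov et al., 2020).

## 3 Distributionally Robust MOO

The algorithm works with the rescaled dual objectives, written $\hat{\mathcal L}^i$ by Yang et al.:

$$
F^i(\theta,\eta):=\lambda\,\mathbb E_{\xi\sim\mathbb P^i}\,f^*\!\Big(\frac{\ell^i(\theta;\xi)-G\sqrt m\,\eta^i}{\lambda}\Big)+G\sqrt m\,\eta^i,\qquad \eta\in\mathbb R^m .
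$$

By duality, $\phi^i(\theta)=\min_\eta F^i(\theta,\eta)$. We adopt their Assumption 3.3 and their standing finiteness convention.

**Assumption 3.1.** For every $i\in[m]$:

- Each $\ell^i(\cdot;\xi)$ is $G$-Lipschitz and $L$-smooth.
- For every $\theta$, $\operatorname{Var}_{\xi\sim\mathbb P^i}\ell^i(\theta;\xi)\le\kappa^2$.
- The function $f:[0,\infty)\to(-\infty,\infty]$ is convex, with $f(1)=0$ and $f(0)=f(0^+)$. Its conjugate $f^*$ is $M$-smooth.
- $F^i$ is finite, and $F^{i,*}:=\inf F^i>-\infty$.

The matrices $\nabla_\theta F$ and $\nabla_\eta F$ have one column per objective. The second is diagonal, and $\nabla_{\theta,\eta}F$ stacks the two. Norms are Euclidean for vectors and Frobenius for matrices. We write $\mathcal W$ for the probability simplex and set

$$
K:=\frac{mG^2M}{\lambda},\qquad \sigma:=\frac{GM\kappa}{\lambda},\qquad \Delta:=\max_i\{F^i(\theta_0,\eta_0)-F^{i,*}\}.
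$$

## 4 Double-Clip MGDA

The following is Algorithm 2 of Yang et al. (2026), with their clipping constants $c_1=f_1=\frac12$ and $c_2=f_2=\tau$. Their theorem takes $\tau=\delta\epsilon$.

> **Algorithm 1 (Double-Clip MGDA).** Start from $\theta_0$, $\eta_0$ and $w_0\in\mathcal W$. For $t=0,\dots,T-1$:
>
> 1. Let $Z_t$ estimate $\nabla_\eta F(\theta_t,\eta_t)$ by averaging $N_2$ fresh i.i.d. sample gradients per objective.
> 2. Set $v_t=\min\{\frac12,\tau/\|Z_tw_t\|\}\,Z_tw_t$ and $\eta_{t+1}=\eta_t-\gamma v_t$.
> 3. Let $X_t$ estimate $\nabla_\theta F(\theta_t,\eta_{t+1})$ in the same way, with $N_1$ fresh samples.
> 4. Set $u_t=\min\{\frac12,\tau/\|X_tw_t\|\}\,X_tw_t$ and $\theta_{t+1}=\theta_t-\gamma u_t$.
> 5. Set $w_{t+1}=\Pi_{\mathcal W}\big(w_t-\beta(X_t^\top u_t+Z_t^\top v_t+\rho w_t)\big)$.

We measure stationarity by

$$
g_t:=\|\nabla_\theta F(\theta_t,\eta_{t+1})w_t\|+\|\nabla_\eta F(\theta_t,\eta_{t+1})w_t\| .
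$$

This is at least the original criterion $\|\nabla_{\theta,\eta}F(\theta_t,\eta_{t+1})w_t\|$. It also bounds the robust Pareto residual $\|\nabla\Phi(\theta_t)w_t\|$ (Appendix D.3).

### 4.1 Convergence Analysis

Our main statement follows. Appendix C gives the exact parameter conditions and the proof.

**Theorem 4.1 (Convergence of Algorithm 1).** *Let Assumption 3.1 hold, and let $\delta\in(0,1)$ and $\epsilon>0$ satisfy $\delta\epsilon\le1$. Set $\tau=\delta\epsilon$ and take any $\rho\in[0,1]$. There are step sizes $\beta,\gamma$, independent of $\delta$ and $\epsilon$, such that batch sizes $N_1,N_2=\mathcal O(\delta^{-2}\epsilon^{-2})$, or any larger ones, and*

$$
T=\Theta\big(\max\{\Delta\gamma^{-1},\beta^{-1}\}\,\delta^{-2}\epsilon^{-2}\big)
$$

*iterations give $\frac1T\sum_{t<T}\mathbb E g_t\le23\delta\epsilon$. In particular, with probability at least $1-\delta$,*

$$
\frac1T\sum_{t=0}^{T-1}\|\nabla_{\theta,\eta}F(\theta_t,\eta_{t+1})w_t\|\le23\epsilon .
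$$

The original theorem has $34\epsilon$ on the right, batches of size $\mathcal O(\delta^{-3}\epsilon^{-2})$, and $\rho=\mathcal O(\delta^2\epsilon^2)$. Three observations shorten its proof.

- **One scalar controls every error.** The gradient, curvature and noise of $F^i$ are bounded in terms of one number, the mean $p^i$ of $(f^*)'$. This number grows at most like the *square root* of the gap. The original proof uses a weaker bound that is linear in the gap. Its squared gradients are then quadratic in the gap, so a recursion for the mean does not close.
- **One comparator suffices.** The gaps are nonnegative, so their average controls all the dual gradients. We compare $w_t$ only with the uniform weight. For this comparator the regularizer causes no error.
- **The true gradient appears in the descent inequality.** Clipping gives progress linear in $\|X_tw_t\|$ and $\|Z_tw_t\|$. A triangle inequality turns this into progress in $g_t$ within the same step.

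Choosing the clipping level independently of $\delta$ improves the complexity further.

**Theorem 4.2 (Dependence on the confidence level).** *Let Assumption 3.1 hold, with $\delta\in(0,1)$ and $\epsilon\in(0,1]$. Set $\tau=\epsilon$ and keep $\beta,\gamma,\rho$ as above. Then $T=\mathcal O(\epsilon^{-2})$ and $N_1,N_2=\mathcal O(\delta^{-1}\epsilon^{-2})$ give $\frac1T\sum_{t<T}g_t\le23\epsilon$ with probability at least $1-\delta$.*

The total is $\mathcal O(\delta^{-1}\epsilon^{-4})$ samples. The original bounds multiply to $\mathcal O(\delta^{-5}\epsilon^{-4})$, before counting the dependence of their step sizes on $\delta$.

## 5 Conclusion

The convergence of Double-Clip MGDA follows from one descent inequality whose expected error is at most affine in the potential. This makes stopping times unnecessary, and it yields a guarantee in expectation under weaker parameter conditions.

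# Appendix

## A Limitations

The argument relies on global smoothness in the dual variable, so it does not replace localization for arbitrary generalized-smooth objectives. Batches still have size of order $\epsilon^{-2}$. We do not revisit the separate $\mathcal O(\epsilon^{-8})$ double-loop baseline of Yang et al. (2026).

## B Relevant Properties of the Rescaled Function $F$

Define

$$
r^i:=(f^*)'\Big(\frac{\ell^i(\theta;\xi)-G\sqrt m\,\eta^i}{\lambda}\Big),\qquad p^i(\theta,\eta):=\mathbb E_\xi\, r^i .
$$

The conjugate $f^*$ is nondecreasing because $f$ is defined on $[0,\infty)$. Hence $r^i\ge0$. The sample gradients of $F^i$ are $r^i\nabla\ell^i$ in $\theta$ and $G\sqrt m(1-r^i)$ in $\eta^i$. By dominated convergence they are unbiased, so

$$
\|\nabla_\theta F^i\|\le Gp^i=G-\partial_{\eta^i}F^i/\sqrt m. \tag{1}
$$

**Lemma B.1.** *Under Assumption 3.1, the following hold at every $(\theta,\eta)$.*

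*(a) $F^i$ is $K$-smooth in $\eta^i$, and $|\partial_{\eta^i}F^i|^2\le2K(F^i-F^{i,*})$.*

*(b) For every $s\in\mathbb R^n$, $\;F^i(\theta+s,\eta)\le F^i(\theta,\eta)+\langle\nabla_\theta F^i,s\rangle+\frac12(K+Lp^i)\|s\|^2$.*

*(c) One sample gradient has variance at most $m\sigma^2$ in $\eta^i$, and at most $(Gp^i)^2+\sigma^2$ in $\theta$.*

*Proof.* (a) The function $r^i$ is $(MG\sqrt m/\lambda)$-Lipschitz in $\eta^i$, which gives $K$-smoothness. A gradient step in $\eta^i$ with step size $1/K$ lowers $F^i$ by at least $|\partial_{\eta^i}F^i|^2/(2K)$, and it cannot go below $F^{i,*}$.

(b) Put $z=\ell^i(\theta+s;\xi)-\ell^i(\theta;\xi)$. Smoothness of $f^*$ bounds the increase of $F^i$ by $\mathbb E[r^iz+\frac M{2\lambda}z^2]$. Now use $r^i\ge0$, $z\le\langle\nabla\ell^i,s\rangle+\frac L2\|s\|^2$ and $|z|\le G\|s\|$.

(c) Since $r^i$ is an $(M/\lambda)$-Lipschitz function of $\ell^i$, we have $G^2\operatorname{Var}r^i\le\sigma^2$. This gives the first bound. For the second, $\mathbb E\|r^i\nabla\ell^i\|^2\le G^2\,\mathbb E(r^i)^2\le(Gp^i)^2+\sigma^2$. ∎

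## C Convergence Analysis of Algorithm 1

### C.1 Formal Statement of Theorem 4.1 and Proof

Given $\beta,\gamma,\tau>0$, let $D:=\Delta+\gamma/\beta$ and fix any $A\ge G+4\sqrt{KD}$. Define the noise level $\nu$ by

$$
\nu^2:=\max\Big\{\frac{A^2+\sigma^2}{N_1},\ \frac{m\sigma^2}{N_2}\Big\}.
$$

We require:

- **(P1)** $\gamma\le\min\{1/K,\ 2G/(LA)\}$.
- **(P2)** $\nu\le\tau/4$.
- **(P3)** $\beta m(A^2+\nu^2)\le1/40$ and $0\le\rho\le1/\beta$.
- **(P4)** $D\le\gamma\tau^2T\le11D$.

**Theorem C.1 (Formal Statement of Theorem 4.1).** *Under Assumption 3.1 and (P1)–(P4),*

$$
\frac1T\sum_{t<T}\mathbb E g_t\le23\tau .
$$

*If $\tau=\delta\epsilon$, then $\frac1T\sum_{t<T}g_t\le23\epsilon$ with probability at least $1-\delta$.*

To obtain Theorem 4.1, where $\tau\le1$ and $\rho\le1$, choose in this order

$$
A=G+4\sqrt{K(\Delta+1)},\quad 
\beta=\frac1{60m(A^2+1)},\quad 
\gamma=\min\Big\{\beta,\frac1K,\frac{2G}{LA}\Big\},\quad 
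T=\Big\lceil\frac D{\gamma\tau^2}\Big\rceil, \tag{2}
$$

and any positive integers $N_1\ge16(A^2+\sigma^2)/\tau^2$ and $N_2\ge16m\sigma^2/\tau^2$. All the conditions hold, since $\gamma\tau^2\le D\le\Delta+1$.

*Proof.* Let $\bar w=(1/m,\dots,1/m)$. Define the potential and its scale factor by

$$
V_t:=\frac1m\sum_{i=1}^m\big(F^i(\theta_t,\eta_t)-F^{i,*}\big)+\frac\gamma{2\beta}\|w_t-\bar w\|^2,\qquad 
x_t:=1+\sqrt{\frac{V_t}{8D}} .
$$

Then $V_t\ge0$ and $V_0\le D$. Let $\mathbb E_t$ denote expectation conditional on the samples drawn before iteration $t$. Summing the descent inequality of Lemma C.2 below gives, for every $k\le T$,

$$
V_k+\gamma\tau\sum_{t<k}g_t\le D+\gamma\tau^2\sum_{t<k}R_t,
\qquad\text{where }R_t\ge0\text{ and }\ \mathbb E_tR_t\le3+2x_t+\frac{x_t^2}{10}. \tag{3}
$$

We show by induction that $\mathbb EV_k\le288D$. Suppose this holds at all $t<k$. For these $t$, Minkowski's inequality gives $(\mathbb Ex_t^2)^{1/2}\le1+6=7$, so $\mathbb ER_t\le3+14+4.9\le22$. By (3) and (P4),

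$$
\mathbb EV_k+\gamma\tau\sum_{t<k}\mathbb Eg_t\ \le\ D+22\gamma\tau^2T\ \le\ 23\gamma\tau^2T\ \le\ 253D. \tag{4}
$$

This closes the induction. At $k=T$, dividing (4) by $\gamma\tau T$ proves the first claim. Markov's inequality gives the second. ∎

### C.2 Descent Lemma of Algorithm 1

**Lemma C.2.** *Under the conditions of Theorem C.1, for each $t<T$ there is a random variable $R_t\ge0$ such that*

$$
V_{t+1}+\gamma\tau g_t\le V_t+\gamma\tau^2R_t,\qquad \mathbb E_tR_t\le3+2x_t+\frac{x_t^2}{10}.
$$

*Proof.* We drop the index $t$ from $X,Z,u,v,x$, and recall that $\|u\|,\|v\|\le\tau$. Write

$$
J_\theta=\nabla_\theta F(\theta_t,\eta_{t+1}),\quad J_\eta=\nabla_\eta F(\theta_t,\eta_t),\quad 
\Gamma=X-J_\theta,\quad\Upsilon=Z-J_\eta,\quad d=w_t-\bar w .
$$

**Part I: Size of the gradients.** Summing Lemma B.1(a) over $i$ gives

$$
\|J_\eta\|\le\sqrt{2mKV_t}\le\sqrt m\,A(x-1). \tag{5}
$$

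Since $K\gamma\le1$ and $\gamma\tau^2\le11D$, smoothness in $\eta$ gives

$$
\|\nabla_\eta F(\theta_t,\eta_{t+1})-J_\eta\|\le K\gamma\tau\le\min\{\tau,\,4\sqrt{KD}\}. \tag{6}
$$

Substituting these two bounds into (1), we get for every $i$

$$
\|J_\theta^i\|\le Gp^i(\theta_t,\eta_{t+1})\le G+4\sqrt{KD}+A(x-1)\le Ax. \tag{7}
$$

**Part II: Change of the potential.** Apply Lemma B.1(a) to the $\eta$-step and Lemma B.1(b) to the $\theta$-step, and average over $i$. By (7) and (P1), the second-order terms total at most $\frac12\gamma^2\tau^2(2K+LAx/G)\le\gamma\tau^2(1+x)$. So the average gap increases by at most

$$
-\gamma\langle J_\theta\bar w,u\rangle-\gamma\langle J_\eta\bar w,v\rangle+\gamma\tau^2(1+x). \tag{8}
$$

For the weights, put $h=X^\top u+Z^\top v$. Adding a multiple of $\bar w$ to a vector does not change its projection onto $\mathcal W$. Hence $w_{t+1}=\Pi_{\mathcal W}(w_t-\beta(h+\rho d))$, and nonexpansiveness gives

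$$
\begin{aligned}
\|w_{t+1}-\bar w\|^2-\|d\|^2
&\le-2\beta\langle h,d\rangle-2\beta\rho\|d\|^2+2\beta^2\|h\|^2+2\beta^2\rho^2\|d\|^2\\
&\le-2\beta\langle Xd,u\rangle-2\beta\langle Zd,v\rangle+4\beta^2\tau^2(\|X\|^2+\|Z\|^2).
\end{aligned} \tag{9}
$$

The second line uses $\beta\rho\le1$.

Add $\gamma/(2\beta)$ times (9) to (8). The inner products with $u$ combine into $-\gamma\langle J_\theta\bar w+Xd,u\rangle$. For $a=\|Xw_t\|$, the clipping rule gives $\langle Xw_t,u\rangle=\min\{a^2/2,\tau a\}\ge\tau a-\tau^2/2$. Therefore

$$
\langle J_\theta\bar w+Xd,u\rangle=\langle Xw_t-\Gamma\bar w,u\rangle
\ge\tau\big(\|J_\theta w_t\|-\|\Gamma w_t\|-\|\Gamma\bar w\|\big)-\frac{\tau^2}2 .
$$

The same bound holds with $(J_\eta,Z,\Upsilon,v)$ in place of $(J_\theta,X,\Gamma,u)$. Also, (6) gives $g_t\le\|J_\theta w_t\|+\|J_\eta w_t\|+\tau$. Together these prove the descent inequality, with

$$
\begin{aligned}
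R_t&:=3+x+\frac{e_t}\tau+2\beta(\|X\|^2+\|Z\|^2),\\
e_t&:=\|\Gamma w_t\|+\|\Gamma\bar w\|+\|\Upsilon w_t\|+\|\Upsilon\bar w\|.
\end{aligned} \tag{10}
$$

**Part III: Mean of the error.** Both $x\ge1$ and $w_t$ are determined before iteration $t$. Each of $\Upsilon$ and $\Gamma$ has mean zero given everything drawn before its own batch. By Lemma B.1(c) and (7), their columns satisfy

$$
\mathbb E_t\|\Upsilon^i\|^2\le\frac{m\sigma^2}{N_2}\le\nu^2x^2,\qquad 
\mathbb E_t\|\Gamma^i\|^2\le\frac{A^2x^2+\sigma^2}{N_1}\le\nu^2x^2. \tag{11}
$$

Each term of $e_t$ is the norm of a convex combination of such columns. Using also (5) and (7), we obtain

$$
\mathbb E_te_t^2\le16\nu^2x^2,\qquad \mathbb E_t(\|X\|^2+\|Z\|^2)\le2m(A^2+\nu^2)x^2. \tag{12}
$$

Finally, (P2) and (P3) give

$$
\mathbb E_tR_t\le3+x+\frac{4\nu}\tau x+4\beta m(A^2+\nu^2)x^2\le3+2x+\frac{x^2}{10}.\qquad∎
$$

## D Consequences

### D.1 The Original Hyperparameters

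We check that Theorem C.1 covers the explicit parameter list in Appendix L.1 of Yang et al. (2026). There $\tau=\delta\epsilon\le1$, and their constants are

$$
\hat L_0\ge L,\quad \hat L_1=\frac L{G\sqrt m},\quad \hat L_2=K,\quad 
\hat K_0=8G^2+10\sigma^2,\quad \hat K_1=\frac8m,\quad \hat K_2=m\sigma^2 .
$$

Their requirements $\gamma\le\beta d_3'$ and $\bar F\ge8m(\Delta+d_3')/\delta$ imply $\bar F\ge8mD$. Their definition of $\Lambda$ gives $\Lambda^2\ge2K\bar F\ge16mKD$. We may therefore take $A=G+\Lambda/\sqrt m$, for which $A^2\le2G^2+2\Lambda^2/m$.

- **(P1).** They impose $\gamma\le1/\hat L_2$ and $\gamma\le2/(\hat L_0+\hat L_1\Lambda)\le2G/(LA)$.
- **(P2).** Their batches satisfy $\delta\tau^2N_2\ge18m\sigma^2$ and
$$
\delta\tau^2N_1\ge\max\{72G^2+90\sigma^2,\ 144\Lambda^2/m\}\ge18(A^2+\sigma^2).
$$
Hence $\nu^2\le\delta\tau^2/18$.
- **(P3).** They impose $\beta\le1/(90(mG^2+m\Lambda^2+1))$ and $\beta\le1/(30m\delta\tau^2)$. Thus $\beta m(A^2+\nu^2)\le\frac1{45}+\frac1{540}<\frac1{40}$. Also $\rho\le\tau^2/20\le1/\beta$.
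- **(P4).** Their horizon satisfies $\gamma\tau^2T=10\max\{\Delta,\gamma/\beta\}\in[5D,10D]$. Rounding $T$ up adds at most $\gamma\tau^2\le D$.

So the original theorem holds for its own parameters, with $23\epsilon$ in place of $34\epsilon$.

### D.2 Proof of Theorem 4.2

Use (2) with $\tau=\epsilon$, so that $\beta m(A^2+\tau^2)\le1/60$. Choose $N_1,N_2=\mathcal O(\delta^{-1}\epsilon^{-2})$ such that $\nu^2\le\delta\tau^2/18$. Define the normalized noise $\zeta_t\ge0$ by

$$
\zeta_t^2:=\frac{e_t^2+(\|\Gamma_t\|^2+\|\Upsilon_t\|^2)/m}{x_t^2}.
$$

By (11) and (12), $\mathbb E\zeta_t^2\le18\nu^2\le\delta\tau^2$. By Markov's inequality, with probability at least $1-\delta$ we have $\sum_{t<T}\zeta_t^2\le T\tau^2$, and hence also $\sum_{t<T}\zeta_t\le T\tau$. Fix such a sample path.

By (5), (7) and the triangle inequality,

$$
\|X_t\|^2+\|Z_t\|^2\le mx_t^2(\sqrt2A+\zeta_t)^2\le3mx_t^2(A^2+\zeta_t^2).
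$$

Suppose $V_t\le288D$, that is $x_t\le7$, for all $t<k$. Then (10) gives

$$
\sum_{t<k}R_t\le\sum_{t<T}\Big(10+\frac{7\zeta_t}\tau+294\,\beta m(A^2+\zeta_t^2)\Big)\le(17+4.9)\,T\le22T .
$$

By (3), inequality (4) now holds without expectations. This closes the induction on $V_k$, and $k=T$ gives $\frac1T\sum_{t<T}g_t\le23\epsilon$. ∎

### D.3 Pareto Stationarity

For completeness, we recall why $g_t$ bounds the robust Pareto residual. The argument is that of Jin et al. (2021) and of Lemma 5.1 in Yang et al. (2026), and it is not used above.

As in those papers, let $\eta_*$ minimize $F^i(\theta,\cdot)$. Jin et al. show that $\nabla\phi^i(\theta)=\nabla_\theta F^i(\theta,\eta_*)$. Let $r_*^i$ be the value of $r^i$ at $\eta_*$, so that $\mathbb Er_*^i=1$. Since $(f^*)'$ is monotone, $r^i-r_*^i$ has the same sign for all $\xi$. Hence

$$
\|\nabla\phi^i(\theta)-\nabla_\theta F^i(\theta,\eta)\|\le G\,\mathbb E|r^i-r_*^i|=G|p^i-1|=\frac{|\partial_{\eta^i}F^i(\theta,\eta)|}{\sqrt m}.
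$$

Evaluate this at $(\theta_t,\eta_{t+1})$, multiply by $w_t^i$ and sum over $i$. The Cauchy–Schwarz inequality then gives $\|\nabla\Phi(\theta_t)w_t\|\le g_t$.
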